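\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\mathbf E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\Remark}{\medskip\noindent\emph{Remark:} }
\def\P{{\mathbf P}}

\begin{document}

\title[Upper bounds for the closing level of a pair trade]
{Upper bounds for the optimal closing level of a pair trade with symmetric jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Larsson, Lindberg and Warfheimer studied when to close a pair trade with a stop-loss, the spread being an Ornstein-Uhlenbeck process with symmetric jumps. We ask whether the jumps can raise the closing level above that of the Gaussian model. We prove that if the mean reversion is sufficiently weak, then jumps of every symmetric law in their model, at every intensity, strictly lower the level. For arbitrary mean reversion the same holds if the jumps are sufficiently small or sufficiently active. We also show that, for any integrable symmetric L\'evy noise which dominates the mean reversion, the closing level is at most half the stop-loss distance, up to an explicit error of optimal order. Behind both results is a sharp inequality for symmetric L\'evy processes: up to any stopping time before ruin, the expected accumulated drawdown is at most half the expected accumulated distance to ruin.
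\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a pair trade an investor buys one asset, sells a related one short, and waits for the spread between them to revert; see \cite{Gatev}. Once a stop-loss level has been fixed, it remains to decide when to take the profit. Ekstr\"om, Lindberg and Tysk \cite{ELT} solved this problem for a Gaussian Ornstein-Uhlenbeck spread. Larsson, Lindberg and Warfheimer \cite{LLW} added symmetric jumps, proved a verification theorem, and computed the free boundary numerically. Here we ask how the two answers are related. Can jumps make it optimal to wait at a level where the Gaussian investor has already closed?

Let $Z$ be a symmetric L\'evy process with respect to a filtration $\{\mathcal F_t\}_{t\ge0}$, with Gaussian coefficient $\sigma\geq0$ and L\'evy measure $\nu$. The spread $U$ solves
\begin{equation}\label{sde}
dU_t=-\mu U_t\,dt+dZ_t,\quad t>0.
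\end{equation}
The model of \cite{LLW} is the following special case:
\begin{itemize}
\item[--] $\mu>0$ and $\sigma>0$.
\item[--] $\nu(dj)=\lambda\varphi(j)\,dj$, where $\lambda>0$ and $\varphi$ is a continuous symmetric probability density supported in a bounded interval $(-J,J)$.
\end{itemize}
Fix a stop-loss level $a<0$ and put $\tau_a=\inf\{t\ge0:U_t\le a\}$. When $\E|Z_1|<\infty$, define the value function and the \emph{closing level} by
\[
V(x)=\sup_\tau\E_x[U_{\tau_a\wedge\tau}],\qquad
b^*=\inf\{b\ge0:\,V(x)=x\text{ for all }x\ge b\}.
\]
We take the supremum over bounded stopping times. In the model of \cite{LLW} this does not change $V$, by Fatou's lemma and the bound $U_{\tau_a\wedge t}\ge a-J$. Above $b^*$ it is optimal to close at once. We do not assume that a barrier rule is optimal.

For $\nu=0$ and $\mu,\sigma>0$ it is shown in \cite{ELT} that one should wait exactly in the interval $(a,b_0)$, where $b_0$ is the positive solution of
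\begin{equation}\label{b0}
\int_a^{b}e^{\mu(t^2-b^2)/\sigma^2}\,dt=b-a .
\end{equation}
The ratio $b_0/|a|$ is an increasing function of $\kappa=\mu a^2/\sigma^2$, and by Lemma~\ref{lem:gauss} below
\begin{equation}\label{b0exp}
b_0=|a|\Big(\frac12+\frac{3}{80}\kappa+O(\kappa^2)\Big),\quad\kappa\to0.
\end{equation}

Later work on the Gaussian problem has added transaction costs \cite{LeungLi} and opportunity costs \cite{Lindberg}. Trading levels in models with jumps are considered in \cite{Lipton} and, by simulation, in \cite{LeungLu}. We know of no earlier comparison of $b^*$ with $b_0$. Comparison theorems for related problems rest on convexity \cite{ET}, under which jumps increase the value, or on the absence of upward jumps \cite{AMR}. Neither is available here, since the jumps are two-sided and the Gaussian value function is concave on $(a,0)$ and convex on $(0,b_0)$.

We measure the strength of the noise by its truncated variance
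\[
\Sigma^2=\sigma^2+\int_\RR(j^2\wedge a^2)\,\nu(dj).
\]

\begin{theorem}\label{thm:comp}
Consider the model of \cite{LLW}.
\begin{itemize}
\item[a)] There is an absolute constant $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then $b^*<b_0$ for every $\lambda$, $\varphi$ and $J$.
\item[b)] For every $\bar\kappa>0$ there are constants $j_0,K>0$ such that, if $\kappa\le\bar\kappa$ and either $J\le j_0|a|$ or $\Sigma^2\ge K\sigma^2$, then $b^*<b_0$.
\end{itemize}
\end{theorem}

The bound $b_0$ is approached as $\lambda\to0$. The next result extends the constant $1/2$ in \eqref{b0exp} to all symmetric noises. When the noise dominates, one should not wait for much more than half of the stop-loss distance.

\begin{theorem}\label{thm:half}
Let $Z$ be any symmetric L\'evy process with $\E|Z_1|<\infty$. If $0<\mu a^2\le\Sigma^2/10$, then
\[
b^*\le|a|\Big(\frac12+5\,\frac{\mu a^2}{\Sigma^2}\Big).
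\]
\end{theorem}

By \eqref{b0exp}, neither the constant $1/2$ nor the order of the second term can be improved. The jumps may be as large as $|a|$, so that overshoots are of leading order and no diffusion approximation applies. They are handled by the following inequality, in which $M_t=\sup_{s\le t}U_s$.

\begin{theorem}\label{thm:dd}
Let $Z$ be any symmetric L\'evy process, let $\mu\ge0$, and let $U$ solve \eqref{sde} with $U_0$ measurable with respect to $\mathcal F_0$. Let $a<b$ be real numbers with $\mu(a+b)\le0$. If $\tau$ is a stopping time such that $U_t\ge a$ for $t<\tau$, then
\begin{equation}\label{dd}
\E\int_0^\tau e^{-\mu t}(M_t\wedge b-U_t\wedge b)\,dt
\le\frac12\,\E\int_0^\tau e^{-\mu t}(U_t\wedge b-a)\,dt.
\end{equation}
The constant $1/2$ is best possible.
\end{theorem}

Take $\mu=0$, $a=0$ and $b=U_0=x$. Then, for every symmetric L\'evy process $U$ started at $x>0$ and stopped no later than its first passage below zero,
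\begin{equation}\label{twothirds}
\E_x\int_0^\tau U_t\,dt\ge\frac23\,x\,\E_x[\tau].
\end{equation}

\Remark We have not computed $\kappa_0$, and we have not been able to decide whether $b^*<b_0$ for all parameter values. The remaining case has $\kappa>\kappa_0$ and jumps that are neither small nor very active.

\medskip
In Section~\ref{sec:dd} we prove Theorem~\ref{thm:dd} and deduce a scaling inequality for exit times. Section~\ref{sec:half} contains the proof of Theorem~\ref{thm:half}. In Section~\ref{sec:comp} we prove Theorem~\ref{thm:comp} by a weighted version of the argument in Section~\ref{sec:dd}.

\section{Proof of Theorem \ref{thm:dd}}\label{sec:dd}

We first work in discrete time. The proof combines a last exit decomposition, a shift of the starting point, and a time reversal. The reversal is a form of the classical duality between reflected and absorbed processes \cite{Siegmund}.

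\begin{lemma}\label{lem:discrete}
Let $0<\alpha\le1$, $a<b$ and $(1-\alpha)(a+b)\le0$. Let $X_{n+1}=\alpha X_n+\xi_{n+1}$ be an adapted sequence, where the $\xi_n$ have a common symmetric law and each is independent of the past. Put $X_n^*=\max_{i\le n}X_i$. If $N$ is a stopping time with $X_n\ge a$ for $n<N$, then
\[
\E\sum_{n<N}\alpha^n(X_n^*\wedge b-X_n\wedge b)\le\frac12\,\E\sum_{n<N}\alpha^n(X_n\wedge b-a).
\]
\end{lemma}

\begin{proof}
For $y\ge a$ and $x\in\RR$, let
\[
A_y(x)=\sum_{m\ge1}\alpha^m\,\P_x\big(X_1,\dots,X_m\in[a,y]\big).
\]
For $n<N$ we have
\[
X_n^*\wedge b-X_n\wedge b=\int_a^b1_{\{X_n\le y<X_n^*\}}\,dy.
\]
If the indicator equals one, there is a last $i<n$ with $X_i>y$, and then $X_{i+1},\dots,X_n$ lie in $[a,y]$. We weaken the condition $n<N$ to $i<N$, sum over $n$, and use the Markov property at time $i$. This gives
\[
\E\sum_{n<N}\alpha^n(X_n^*\wedge b-X_n\wedge b)
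\le\E\sum_{i<N}\alpha^i\int_a^{X_i\wedge b}A_y(X_i)\,dy .
\]
It is therefore enough to show that, for $x>a$ and $\bar x=x\wedge b$,
\begin{equation}\label{key}
\int_a^{\bar x}A_y(x)\,dy\le\frac{\bar x-a}2 .
\end{equation}

Raising the starting point by $t\ge0$ raises $X_m$ by $\alpha^mt\in[0,t]$. Hence $A_y(x)\le A_{y+t}(x+t)$, and the choice $t=\bar x-y$ yields
\[
\int_a^{\bar x}A_y(x)\,dy\le\int_a^{\bar x}A_{\bar x}(x+\bar x-y)\,dy
\le\int_{\bar x}^\infty A_{\bar x}(x')\,dx'.
\]
In the $m$th term of the last integral, condition on $\xi_1,\dots,\xi_m$ and change variables from the starting point $x'$ to the end point $z=X_m$. Then $dz=\alpha^m\,dx'$. After reversing the order of the $\xi_i$, the path read backwards is the chain
\[
Y_0=z,\qquad Y_{i+1}=(Y_i-\xi_{i+1})/\alpha,
\]
and the event in question is $\{Y_0,\dots,Y_{m-1}\in[a,\bar x],\ Y_m>\bar x\}$. Summing over $m$ we get
\[
\int_{\bar x}^\infty A_{\bar x}(x')\,dx'
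=\int_a^{\bar x}\P_z\big(\text{the first exit of $Y$ from $[a,\bar x]$ is upwards}\big)\,dz.
\]

Let $z_0=(a+\bar x)/2$, and define $Y'$ by $Y_0'=z$ and
\[
Y'_{i+1}-z_0=(Y'_i-z_0-\xi_{i+1})/\alpha .
\]
This recursion differs from that of $Y$ by the additive constant $(1-1/\alpha)z_0$, which is nonnegative by assumption. Thus $Y'\ge Y$, and if the first exit of $Y$ is upwards, then so is that of $Y'$. Let $p(z)$ be the probability of the latter event. Since the $\xi_i$ are symmetric, $p(2z_0-z)$ is the probability that $Y'$, started at $z$, first exits downwards. Hence $p(z)+p(2z_0-z)\le1$, and integration over $[a,\bar x]$ gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
By monotone convergence we may assume that $\tau$ is bounded. For $h>0$, Lemma~\ref{lem:discrete} applies with
\[
X_n=U_{nh},\quad\alpha=e^{-\mu h},\quad
\xi_{n}=\int_{(n-1)h}^{nh}e^{-\mu(nh-s)}\,dZ_s,\quad N=\lceil\tau/h\rceil,
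\]
because $n<N$ if and only if $nh<\tau$. Multiply the resulting inequality by $h$ and let $h\to0$. At every continuity point $t$ of the right-continuous path $U$ we have $X_{\lfloor t/h\rfloor}\to U_t$ and $X^*_{\lfloor t/h\rfloor}\to M_t$. All summands lie in $[0,b-a]$, so \eqref{dd} follows by bounded convergence.

For sharpness, let $\mu=0$, $a=0$, $U_0=b$, and let $Z$ be a compound Poisson process with jumps $\pm b/n$. Let $\tau$ be the exit time from $[0,b]$. The expected time spent at $ib/n$ before $\tau$ is proportional to $i+1$ for $0\le i\le n$. Since $\sum_{i=0}^n i(i+1)=\frac{2n}3\sum_{i=0}^n(i+1)$, equality holds in \eqref{dd} and \eqref{twothirds}.
\end{proof}

\Remark Equality also holds for Brownian motion with $\mu=0$, stopped on leaving $(a,b)$. This follows from It\^o's formula for $(U-a)(M-U)^2$. Symmetry cannot be dropped: for $U_t=b-t$ and $\tau=b-a$, the two integrals in \eqref{dd} are equal when $\mu=0$.

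\medskip
The following consequence is not needed later. The quantity $T(\ell)$ in it is the torsional rigidity of an interval for the generator of $Z$; see \cite{MT} for this notion in a nonlocal setting. No regularity or monotonicity of $\nu$ is assumed.

\begin{corollary}
Let $Z$ be a nonzero symmetric L\'evy process, let $\zeta_\ell$ be its exit time from $(0,\ell)$, and put $T(\ell)=\int_0^\ell\E_z[\zeta_\ell]\,dz$. Then $T(\ell)/\ell^3$ is nonincreasing.
\end{corollary}

\begin{proof}
Let $\ell<\ell'$. If $\zeta_\ell<\zeta_{\ell'}$, then $Z_{\zeta_\ell}\ge\ell$. Theorem~\ref{thm:dd}, applied from time $\zeta_\ell$ with $\mu=a=0$ and $b=\ell$, therefore gives
\[
\E_z\int_0^{\zeta_{\ell'}}(2\ell-3Z_t)\,dt\le\E_z\int_0^{\zeta_{\ell}}(2\ell-3Z_t)\,dt .
\]
Integrate in $z$. The Green operator of an interval is symmetric \cite[Ch.~II]{Bertoin}, and the mean exit time is symmetric about the midpoint. We obtain $(4\ell-3\ell')T(\ell')\le\ell\,T(\ell)$. Hence $T(q\ell)\le T(\ell)/(4-3q)$ for $1<q<4/3$. Given $r>1$, apply this $n$ times with $q=r^{1/n}$ and let $n\to\infty$ to get $T(r\ell)\le r^3T(\ell)$.
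\end{proof}

\section{Proof of Theorem \ref{thm:half}}\label{sec:half}

Since $Z$ is a martingale, every bounded stopping time $\tau\le\tau_a$ satisfies
\[
\E_x[U_\tau]=x-\mu\,\E_x\int_0^\tau U_t\,dt.
\]
To prove $b^*\le b$ for some $b>0$, it thus suffices to show that
\begin{equation}\label{goal}
\E_x\int_0^\tau(U_t\wedge b)\,dt\ge0\quad\text{for all $x\ge b$ and all bounded $\tau\le\tau_a$.}
\end{equation}
Note that \eqref{goal} makes waiting strictly suboptimal at every $x>b$. Our bounds therefore also apply to any barrier that satisfies the verification theorem of \cite{LLW}.

The next lemma removes the discount factor from \eqref{dd}. Let $\zeta$ be the exit time of $U$ from $(a,|a|)$, and put $\eta=\sup_z\E_z[1-e^{-\mu\zeta}]$.

\begin{lemma}\label{lem:eta}
If $\mu>0$ and $\eta\le1/2$, then \eqref{goal} holds with $b=|a|/(2-2\eta)$.
\end{lemma}

\begin{proof}
Since $b\le|a|$, Theorem~\ref{thm:dd} is applicable. With $\psi(z)=3(z\wedge b)-2b-a$, and for an arbitrary initial value, it reads
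\[
\E\int_0^\tau e^{-\mu t}\psi(U_t)\,dt\ge-2\,\E\int_0^\tau e^{-\mu t}(b-M_t)^+\,dt.
\]
If $t<\tau$ and $M_t<b$, then $t\le\zeta$. Moreover $M_t\ge U_0$. Hence
\begin{equation}\label{disc}
\mu\,\E\int_0^\tau e^{-\mu t}\psi(U_t)\,dt\ge-2\eta\,\E\big[1_{\{\tau>0\}}(b-U_0)^+\big].
\end{equation}
Now let $U_0=x\ge b$, so that the right side of \eqref{disc} vanishes. Apply \eqref{disc} also to the process $U_{s+\cdot}$ and the stopping time $(\tau-s)^+$, and integrate in $s$. Since $1=e^{-\mu t}+\mu\int_0^te^{-\mu(t-s)}\,ds$, we find
\[
\E_x\int_0^\tau\psi(U_t)\,dt\ge-2\eta\,\E_x\int_0^\tau(b-U_s)^+\,ds.
\]
By the choice of $b$ we have $\psi(z)+2\eta(b-z)^+=(3-2\eta)(z\wedge b)$, and \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Write $\Delta_jf(z)=\frac12\big(f(z+j)+f(z-j)\big)-f(z)$. As $\nu$ is symmetric, the generator of $U$ is
\[
\G f(z)=\tfrac12\sigma^2f''(z)-\mu zf'(z)+\I f(z),\qquad
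\I f(z)=\int_\RR\Delta_jf(z)\,\nu(dj).
\]
Take $f(z)=z^2\wedge4a^2$ and $|z|<|a|$. Then $\Delta_jf(z)=j^2$ for $|j|\le|a|$, and $\Delta_jf(z)\ge\Delta_af(z)=a^2$ for $|j|>|a|$. Thus $\G f\ge\Sigma^2-2\mu a^2$ on $(a,|a|)$. With $q=\mu a^2/\Sigma^2\le1/10$, Dynkin's formula gives
\[
\eta\le\mu\sup_z\E_z[\zeta]\le\frac{4q}{1-2q}\le\frac12 .
\]
By Lemma~\ref{lem:eta},
\[
\frac{b^*}{|a|}\le\frac{1-2q}{2(1-6q)}=\frac12+\frac{2q}{1-6q}\le\frac12+5q.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:comp}}\label{sec:comp}

We now work in the model of \cite{LLW}. Rescaling space and time leaves $\kappa$, $\Sigma/\sigma$ and $J/|a|$ unchanged, so we may assume that
\[
a=-1,\qquad\sigma^2=2,\qquad\mu=2\kappa .
\]
Fix $\bar\kappa\ge\kappa$. Throughout this section $c$ and $C$ denote positive constants that depend only on $\bar\kappa$.

We will verify \eqref{goal} with a test function that is a weighted integral of mean exit times. The weight comes from a Gaussian model whose variance includes the truncated variance of the jumps. The resulting error is of third order in the jump size. For small jumps it is covered by the gain from the larger variance, and for large jumps by the slack in the shift argument of Lemma~\ref{lem:discrete}.

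\subsection{The Gaussian problem}
For $k\ge0$ and $-1<y\le1$, define
\[
g_k(y)=\int_{-1}^ye^{k(t^2-y^2)}\,dt,\quad
H_k(y)=\int_{-1}^yg_k(z)\,dz,\quad
m_k(y)=\frac{\int_{-1}^yzg_k(z)\,dz}{H_k(y)} .
\]
Differentiation gives
\begin{equation}\label{gm}
g_k'(y)=1-2kyg_k(y),\qquad m_k'(y)\frac{H_k(y)}{g_k(y)}=y-m_k(y).
\end{equation}

\begin{lemma}\label{lem:gauss}
For $0\le k\le\bar\kappa$ we have $c\le m_k'\le C$ and $|m_k''|\le Ck$ on $(-1,1]$. The function $m_k$ has a unique zero $\beta(k)$, which lies in $[\frac12,1)$, and $b_0=\beta(\kappa)$. Moreover, $\beta$ is smooth, $\beta(0)=1/2$, $\beta'(0)=3/80$, and $\beta'\ge c_0$ on $[0,\bar\kappa]$ for some $c_0=c_0(\bar\kappa)>0$.
\end{lemma}

\begin{proof}
The functions $H_k(y)/(y+1)^2$ and $\int_{-1}^y(z+1)g_k(z)\,dz/(y+1)^3$ are analytic in $(k,y)$, with values $1/2$ and $1/3$ at $y=-1$. Hence $m_k(y)$ is smooth up to $y=-1$, and $m_k'(-1)=2/3$. For $y>-1$ we have $m_k'(y)>0$ by \eqref{gm}. Since $m_0(y)=(2y-1)/3$ is affine, the first two bounds follow by compactness.

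By \eqref{gm},
\[
F(y,k):=-2H_k(y)m_k(y)=\int_{-1}^y\int_0^{t^2-y^2}e^{ks}\,ds\,dt,
\]
and $F(y,\kappa)=0$ is equation \eqref{b0}. We have $F(0,k)>0>F(1,k)$ and $\partial_kF>0$, while $\partial_yF=-2yg_k(y)<0$ for $y>0$. At $(y,k)=(\frac12,0)$ we find $F=0$, $\partial_kF=9/160$ and $\partial_yF=-3/2$. The remaining claims follow from the implicit function theorem.
\end{proof}

Fix $K>\max(10\bar\kappa,5/c_0)$. If $\Sigma^2\ge K\sigma^2$, then Theorem~\ref{thm:half} gives
\[
b^*\le\tfrac12+5\kappa/K<\tfrac12+c_0\kappa\le b_0 .
\]
From now on we therefore assume that $\Sigma^2<K\sigma^2$. Put
\[
\varepsilon_2=\int_\RR(|j|\wedge2)^2\,\nu(dj),\quad
\varepsilon_3=\int_\RR(|j|\wedge2)^3\,\nu(dj),\quad
k=\frac{\kappa}{1+\varepsilon_2/2},
\]
and note that $0<\varepsilon_2\le8K$.

\subsection{The exit times}
For $-1<y\le1$, let $u_y(z)$ be the mean exit time of $U$ from $(-1,y)$ when $U_0=z$, and let $u_y=0$ for $y\le-1$. By \cite[Theorem~3.1 and its proof]{LLW}, the problem $\G u=-1$ in $(-1,y)$, $u=0$ elsewhere, has a solution in $C(\RR)\cap C^2([-1,y])$. By Dynkin's formula this solution is $u_y$, and the equation shows that $u_y\in C^3([-1,y])$. Dynkin's formula also shows that, if $\chi\in C(\RR)\cap C^2([-1,y])$ vanishes outside $(-1,y)$, then
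\begin{equation}\label{compar}
\G\chi\ge-L\ \text{ in }(-1,y)\quad\Longrightarrow\quad\chi\le Lu_y .
\end{equation}
Raising $U_0$ by $t\ge0$ raises $U_s$ by $te^{-\mu s}$. Hence, as in Lemma~\ref{lem:discrete},
\begin{equation}\label{shift}
u_y(z)\le u_{y+t}(z+t),\quad 0\le t\le1-y.
\end{equation}
We write $\ell=y+1$, and $d(z)$ for the distance from $z$ to $\{-1,y\}$.

\begin{lemma}\label{lem:exit}
On $(-1,y)$ we have $|u_y'|\le C\ell$ and $u_y\le C\ell d$. Moreover, $|u_y'(y-)|\ge c\ell$.
\end{lemma}

\begin{proof}
Write $u=u_y$. The variable $U_1$ has an independent Gaussian summand of variance at least $c$. Hence $\P_z(|U_1|<1)\le1-c$ for all $z$, and $u\le C$ by the Markov property.

Since $\int_\RR\I u=0$ and $\I u\ge0$ outside $(-1,y)$, we have $\int_{-1}^y\I u\le0$. Integrating $\G u=-1$ over $(-1,y)$ therefore gives
\[
|u'(-1+)|+|u'(y-)|\le\ell+\mu\int_{-1}^yu\,dz\le C\ell .
\]
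The derivative $u'$, extended by zero, satisfies $\G u'=\mu u'$ in $(-1,y)$. It cannot attain a positive maximum or a negative minimum over $[-1,y]$ at an interior point. Thus $|u'|\le C\ell$, and $u\le C\ell d$ follows.

Finally, $\chi(z)=((z+1)(y-z))^+$ satisfies $\Delta_j\chi\ge-(j^2\wedge1)$ in $(-1,y)$, so that $\G\chi\ge-C$ there. By \eqref{compar} we get $\chi\le Cu$, which gives the last claim.
\end{proof}

The analogue of the integral $\int_{\bar x}^\infty A_{\bar x}$ from Section~\ref{sec:dd} is the upward flux
\[
\Phi(y)=|u_y'(y-)|+\int_y^\infty\I u_y(x)\,dx .
\]
For $\mu=0$ it equals $\ell/2$ whatever the symmetric noise. This is the reason for the factor $\mu$ in the next estimate.

\begin{lemma}\label{lem:flux}
For $-1<y\le1$,
\[
\Big|\Phi(y)-\frac{H_k(y)}{g_k(y)}\Big|\le C\mu\varepsilon_3 .
\]
\end{lemma}

\begin{proof}
Write $u=u_y$. Let $f=g_k/g_k(y)$ on $[-1,y]$, with $f=0$ to the left and $f=1$ to the right of this interval. By \eqref{gm} and the choice of $k$,
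\[
(1+\varepsilon_2/2)f''+\mu(zf)'=0\quad\text{in }(-1,y).
\]
Multiply $\G u=-1$ by $f$, integrate by parts over $(-1,y)$, and use $\int_\RR f\,\I u=\int_\RR u\,\I f$. The result is
\[
\Phi(y)-\frac{H_k(y)}{g_k(y)}=\int_{-1}^yu\,\big(\I f-\tfrac12\varepsilon_2f''\big)\,dz .
\]
On $(-1,y)$ we have $\Delta_jf=\Delta_2f$ for $|j|\ge2$. It thus suffices to prove that
\begin{equation}\label{third}
\Big|\int_{-1}^yu\,\big(\Delta_jf-\tfrac12j^2f''\big)\,dz\Big|\le C\mu j^3,\quad0<j\le2 .
\end{equation}
Write $f=f_0+f_1$, where $f_0$ is continuous, affine on $[-1,y]$, and equal to $f$ elsewhere. Let $B=\{z\in(-1,y):d(z)<j\}$. By Lemma~\ref{lem:exit},
\[
\int_{-1}^yu\,dz\le C\ell^3,\qquad\int_Bu\,dz\le C\ell j^2 .
\]

We first treat $f_1$. We have $g_k(y)\ge c\ell$, and \eqref{gm} gives $|g_k''|+|g_k'''|\le C\mu$. Hence $|f_1''|+|f_1'''|\le C\mu/\ell$ on $(-1,y)$. Since $f_1$ is continuous and vanishes outside $(-1,y)$, it is Lipschitz on $\RR$ with constant $C\mu$. Consequently $|\Delta_jf_1-\frac12j^2f_1''|$ is at most $C\mu j^3/\ell$ on $(-1,y)\setminus B$, by Taylor's formula, and at most $C\mu(j+j^2/\ell)$ on $B$. The contribution of $f_1$ to \eqref{third} is therefore at most $C\mu j^3$.

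On $(-1,y)$, the function $\Delta_jf_0$ vanishes outside $B$, is bounded by $j/\ell$, and is odd under the reflection $z\mapsto y-1-z$. The reflected function $\check u(z)=u(y-1-z)$ satisfies
\[
\G\check u(z)=-1+\mu(y-1)\,u'(y-1-z),\quad z\in(-1,y).
\]
Thus $|\G(u-\check u)|\le C\mu\ell$, and $|u-\check u|\le C\mu\ell u$ by \eqref{compar}. It follows that
\[
\Big|\int_{-1}^yu\,\Delta_jf_0\,dz\Big|=\frac12\Big|\int_B(u-\check u)\,\Delta_jf_0\,dz\Big|
\le C\mu j\int_Bu\,dz\le C\mu j^3 .
\]
This proves \eqref{third}.
\end{proof}

\subsection{The test function}
Set
\[
b=\tfrac12\big(\beta(k)+\beta(\kappa)\big),\qquad\bar x=x\wedge b .
\]
By Lemma~\ref{lem:gauss} we have $1/2\le b<b_0$, and
\begin{equation}\label{margin}
m_k(b)\ge c\,(b-\beta(k))\ge c\,(\kappa-k)\ge c_1\mu\varepsilon_2
\end{equation}
with $c_1=c_1(\bar\kappa)>0$. The slack in the shift argument is
\[
S(x)=\Phi(\bar x)-|u_{\bar x}'(\bar x-)|\,1_{\{x<b\}}-\int_{-1}^{\bar x}\I u_y(x)\,dy,\quad x>-1 .
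\]

\begin{lemma}\label{lem:slack}
We have $S\ge0$. For each $j_0\in(0,\frac14]$ there is $c'=c'(\bar\kappa,j_0)>0$ such that
\[
S(x)\ge c'\,\nu(\{|j|>j_0\}),\quad x\ge-\tfrac12 .
\]
\end{lemma}

\begin{proof}
For $x\ge y$ we have $\I u_y(x)=\int_0^\infty u_y(x-j)\,\nu(dj)$. By \eqref{shift},
\[
\int_{-1}^{\bar x}\I u_y(x)\,dy\le\int_{-1}^{\bar x}\I u_{\bar x}(x+\bar x-y)\,dy
\le\int_{\bar x}^\infty\I u_{\bar x}(x')\,dx'.
\]
Hence $S\ge0$, and $S(x)\ge|u_b'(b-)|\ge c$ for $x\ge b$. Since $\nu(\{|j|>j_0\})\le8K/j_0^2$, this settles the case $x\ge b$.

For $-\frac12\le x<b$, a change of variables gives
\[
S(x)=\int_0^\infty\int_0^j\big(u_x(x-q)-u_{x-j+q}(x-j)\big)\,dq\,\nu(dj),
\]
and the integrand is nonnegative by \eqref{shift}. It remains to bound it from below when $j>j_0$ and $j_0/4\le q\le j_0/2$. Put $t=j-q\ge j_0/2$. Start $U$ at $x-q$, so that $U_s'=U_s-te^{-\mu s}$ solves \eqref{sde} with initial value $x-j$. The integrand equals $\E[\zeta-\zeta']$, where $\zeta$ is the exit time of $U$ from $(-1,x)$ and $\zeta'\le\zeta$ is that of $U'$ from $(-1,x-t)$.

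Let $h>0$. Let $\omega$ be the path that moves linearly from $x-q$ to $-1+j_0/4$ during $[0,h]$ and then stays there, and consider the event
\[
E=\Big\{\sup_{s\le2h}|U_s-\omega_s|\le j_0/8\Big\}.
\]
On $E$ we have $\zeta\ge2h$. If $e^{-\mu h}\ge3/4$, then also $U_h'\le-1$ on $E$, so that $\zeta'\le h$. In that case $\E[\zeta-\zeta']\ge h\,\P(E)$.

To estimate $\P(E)$, put $\tilde\omega_s=\omega_s-\omega_0+\mu\int_0^s\omega_r\,dr$. Solving \eqref{sde} shows that
\[
\sup_{s\le2h}|U_s-\omega_s|\le2\sup_{s\le2h}|Z_s-\tilde\omega_s| .
\]
Apply Kolmogorov's inequality to the jumps of size at most $2$, and note that larger jumps occur at rate at most $\varepsilon_2$. The jump part of $Z$ then leaves $[-j_0/32,j_0/32]$ by time $2h$ with probability at most $Ch/j_0^2$. Fix $h=h(\bar\kappa,j_0)$ so that this is at most $1/2$ and $e^{-2\bar\kappa h}\ge3/4$. The path $\tilde\omega$ starts at zero and has Lipschitz constant at most $2/h+2\bar\kappa$. By the Cameron-Martin theorem, the Brownian part of $Z$ stays within $j_0/32$ of $\tilde\omega$ on $[0,2h]$ with a probability bounded below in terms of $\bar\kappa$ and $j_0$. The two parts are independent, so the same is true of $\P(E)$.
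\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
The case $\Sigma^2\ge K\sigma^2$ was settled after Lemma~\ref{lem:gauss}. In the remaining case, define
\[
w(x)=\int_{-1}^bm_k'(y)\,u_y(x)\,dy .
\]
This function is nonnegative and Lipschitz, and it vanishes outside $(-1,b)$. In the sense of distributions on $(-1,\infty)$,
\[
\G u_y=-1_{(-1,y)}+|u_y'(y-)|\,\delta_y+1_{(y,\infty)}\,\I u_y .
\]
Integrating in $y$, we see that $w''$ is a bounded function on $(-1,\infty)$ and that, for almost every $x>-1$,
\[
\G w(x)=m_k(\bar x)-m_k(b)+m_k'(\bar x)|u_{\bar x}'(\bar x-)|\,1_{\{x<b\}}
+\int_{-1}^{\bar x}m_k'(y)\,\I u_y(x)\,dy .
\]
By Lemma~\ref{lem:gauss}, replacing $m_k'(y)$ by $m_k'(\bar x)$ in the last term changes it by at most
\[
C\mu\int_0^\infty\int_{-1}^{\bar x}(\bar x-y)\,u_y(x-j)\,dy\,\nu(dj)\le C\mu\varepsilon_3 .
\]
Indeed, the integrand vanishes unless $y>x-j$. This confines $y$ to an interval of length at most $j\wedge2$, on which $\bar x-y\le j\wedge2$ and, by Lemma~\ref{lem:exit}, $u_y(x-j)\le C(j\wedge2)$.

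Using the definition of $S$, and then Lemma~\ref{lem:flux}, \eqref{gm} and \eqref{margin}, we obtain
\[
\begin{split}
\G w(x)&\le m_k(\bar x)-m_k(b)+m_k'(\bar x)\big(\Phi(\bar x)-S(x)\big)+C\mu\varepsilon_3\\
&\le\bar x-c_1\mu\varepsilon_2+C_1\mu\varepsilon_3-c\,S(x)
\end{split}
\]
with $C_1=C_1(\bar\kappa)$. Put $j_0=\min(1/4,c_1/C_1)$ and $\Lambda=\nu(\{|j|>j_0\})$. Then $\varepsilon_3\le j_0\varepsilon_2+8\Lambda$, so Lemma~\ref{lem:slack} gives $c_2=c_2(\bar\kappa)>0$ such that
\begin{equation}\label{almost}
\G w(x)\le\bar x+\tfrac12\gamma-c_2\Lambda\,1_{\{x\ge-1/2\}},\qquad\gamma=16C_1\mu\Lambda .
\end{equation}
We claim that, in the cases that remain to be proved, $\gamma<1$ and
\begin{equation}\label{super}
\G w(x)\le(1-\gamma)(x\wedge b)\quad\text{for almost every }x>-1 .
\end{equation}

If $J\le j_0$, then $\Lambda=\gamma=0$ and the claim is \eqref{almost}. For part a), take $\bar\kappa=1$, so that all constants are absolute. Since $\Lambda\le8K/j_0^2$, we can choose $\kappa_0\in(0,1]$ such that $\kappa\le\kappa_0$ implies $\gamma<1$ and $24C_1\mu\le c_2$. If $x<-1/2$, then $\gamma/2\le-\gamma\bar x$. If $x\ge-1/2$, then $\gamma/2-c_2\Lambda\le-\gamma\le-\gamma\bar x$. In both cases \eqref{almost} implies \eqref{super}.

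We finish with the verification argument of \cite[Section~2]{LLW}. The function $w$ is a difference of convex functions, and the only singular part of its second derivative is an atom at $-1$. The local time of $U$ at $-1$ vanishes up to $\tau_a$ by \cite[Lemma~2.2]{LLW}. Moreover, $U_t$ has a density for $t>0$, so null sets in \eqref{super} do not matter. For $x\ge b$ and bounded $\tau\le\tau_a$ we have $w(x)=0$, and the Meyer-It\^o formula gives
\[
0\le\E_x[w(U_\tau)]=\E_x\int_0^\tau\G w(U_t)\,dt\le(1-\gamma)\,\E_x\int_0^\tau(U_t\wedge b)\,dt .
\]
This is \eqref{goal}, and hence $b^*\le b<b_0$.
\end{proof}

\Remark Let $U^0$ be the Gaussian process and $a<x<b_0$. There is a bounded stopping time $\tau\le\tau_a$ of $U^0$ with $\E_x\int_0^\tau U_t^0\,dt<0$. In the model with jumps, closing at the earlier of $\tau$ and the first jump has expected payoff $x-\mu\,\E_x\int_0^\tau e^{-\lambda t}U_t^0\,dt$. This exceeds $x$ when $\lambda$ is small. Thus, for $\kappa\le\kappa_0$, the Gaussian level $b_0$ is exactly the supremum of $b^*$ over all $\lambda$ and $\varphi$.

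\end{document}
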